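# When Recovery Needs No Normalization: The Geometry of Spurious Forgetting in a Fixed-Readout Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

During finetuning on new facts, recall of old facts can collapse and then return without replay. Palit et al. (2026) trace this to a shift common to all hidden states, and argue that normalization is needed to withdraw it. We determine how far this necessity extends in their associative memory without normalization, under gradient flow with a fixed readout and equally overlapping keys. The answer depends on the smallest face of the convex hull of the readout vectors that contains the new answers.

For $n$ new facts with light-tailed initial states, an old answer outside this face falls behind by at least $\log t-O(1)$ throughout the $O(n)$ time in which they are learned. For answers inside the face, we construct initial states under which sufficiently confident old facts collapse and return. With a Gaussian readout and new answers filling half of a large vocabulary of size $V$, the two cases are separated at hidden width about $0.696\,V$, a known neighborliness threshold.

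Two examples with large Gaussian initial states show how much of the shift can be withdrawn. In the limit of high dimension and a vocabulary dense on the sphere, the fraction is exactly one half. With five suitably placed tokens, it is arbitrarily close to one, and recall goes from 100% to 0% and back to 100% for good.

## 1 Introduction

A network that stops producing an answer may still store it. Zheng et al. (2025) named this spurious forgetting, and Palit et al. (2026) found a version that reverses by itself: under finetuning on new facts only, old facts go through a collapse, a recovery and a slow erosion. They reproduce these phases in a small associative memory. Because its keys overlap, the errors on the new facts write a common shift into every hidden state. The shift hides the old facts, and a normalization layer later pulls it back.

Their account treats normalization as necessary. Removing it from their simulations removes the recovery, and also removes the restoring term from their equation for the shift. These simulations, however, use 32 tokens and 128 hidden dimensions, so the hidden state can move each logit separately. A language model has many more tokens than dimensions and cannot do so (Yang et al., 2018). We therefore ask

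<p align="center"><i>When does recovery need normalization?</i></p>

We study the same memory with the normalization removed. We fix the readout, give all pairs of keys the same overlap, and train by gradient flow. The loss is then convex, and an old hidden state moves only through the common shift. In this setting we prove three kinds of results.

- **A lower bound and its converse.** Take the smallest face of the readout polytope that contains the new answers. If the new facts have light-tailed initial states, old facts with answers off this face are lost by a time independent of $n$, and stay lost over any horizon $O(n)$ (Theorem 1). For sufficiently confident old facts with answers on the face, some distribution of initial states, independent of the new answers, produces collapse and recovery for all large $n$ (Theorem 2).
- **A critical width.** For Gaussian readouts whose width is proportional to the vocabulary, the face switches from the new answers alone to the whole vocabulary at the Donoho–Tanner threshold (Corollary 3).
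- **The size of the withdrawal.** With large isotropic Gaussian initial states, a dense spherical vocabulary gives back exactly half of the shift in the high-dimensional limit. Old facts in a range of strengths then go through all three phases (Theorem 4). A five-token readout gives back almost all of the shift, permanently (Theorem 5).

Thus the necessity of normalization extends to a fixed readout precisely when the new answers span a face of its polytope.

## 2 Forgetting in a memory without normalization

**Model.** Fact $i$ has a key $k_i=\sqrt\alpha\,\mu+\sqrt{1-\alpha}\,e_i$ and an answer $y_i$ among $V$ tokens. Here $\alpha\in(0,1)$ is fixed, and $\mu$ and the $e_i$ are orthonormal, which is the high-dimensional limit of the random keys of Palit et al. The hidden state is $h_i=W_1k_i\in\mathbb R^d$, and token $y$ has logit $\langle w_y,h_i\rangle$. A fact is *recalled* when its answer has the strictly largest logit.

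We assume that the readout vectors $w_y$ are distinct vertices of their convex hull, the *readout polytope*. This says that every token can be output. We write $\omega=\max_y|w_y|$. The keys are linearly independent, so any initial states $h_i(0)$ are realized by some checkpoint $W_1(0)$.

**Finetuning.** The index $a$ denotes old facts and $b$ the $n$ new facts. Averages over the new facts are written with a bar or with $\operatorname{avg}$. We run gradient flow on $W_1$ for the loss

$$
L=\operatorname{avg}\ell_b(h_b),\qquad \ell_b(h)=\Phi(h)-\langle w_{y_b},h\rangle,\qquad \Phi(h)=\log\sum_y e^{\langle w_y,h\rangle}.
$$

With $g_b=\nabla\ell_b(h_b)$, we have $\dot h_i=-\operatorname{avg}\langle k_b,k_i\rangle g_b$. Hence, exactly,

$$
h_a=h_a(0)+c,\qquad h_b=c+r_b,\qquad \dot c=-\alpha\bar g,\qquad \dot r_b=-\frac{1-\alpha}{n}g_b, \tag{1}
$$

where $c(0)=0$ and $r_b(0)=h_b(0)$. The *common shift* $c$ moves on times of order $1$, and the *individual parts* $r_b$ on times of order $n$.

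**The face of the new answers.** Let $S$ be the set of new answers, with $|S|\ge2$, and let $q_j>0$ be the fraction of new facts with answer $j\in S$. Put $\bar w=\sum_jq_jw_j$. The *gap*

$$
x_y(t)=\langle\bar w-w_y,c(t)\rangle
$$

is the amount by which the shift has lowered token $y$ relative to the average new answer. Finally, let $F\supseteq S$ be the set of tokens on the smallest face of the readout polytope that contains $S$. This face may be the whole polytope.

## 3 A face of the readout decides whether recovery is possible

In this section the readout and the frequencies $q_j$ are fixed, and $n$ runs over the integers compatible with these frequencies. If $\bar p_y$ is the average probability of token $y$ on the new facts, Equation 1 reads

$$
\dot c=\alpha\Big(\bar w-\sum_y\bar p_yw_y\Big). \tag{2}
$$

The shift tries to match the mean predicted readout vector to $\bar w$. Such a match leaves no probability for tokens outside $F$, so they keep being pushed down. Tokens in $F$ can keep some probability. Their gaps settle at finite values, which depend on the individual parts and can move as the new facts are learned.

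### 3.1 Off the face, the collapse persists

**Theorem 1.** *Fix $T,\Lambda>0$ and suppose that $\operatorname{avg}e^{2\omega|h_b(0)|}\le\Lambda$. There is a constant $C$, depending only on the readout, $q$, $\alpha$, $T$ and $\Lambda$, such that for every $n$ and every $t\le nT$,*

$$
\max_{y\in F}|x_y(t)|\le C,\qquad\qquad \Big|\min_{y\notin F}x_y(t)-\log(1+t)\Big|\le C .
$$

*The second bound applies whenever some token lies outside $F$.*

Independent initial states from a fixed Gaussian or bounded distribution satisfy the hypothesis with probability tending to one. The horizon covers the learning of the new facts: at time $nT$, all but a fraction $O(1/T)$ of them are recalled (Lemma A.1).

An old fact with answer $y$ is wrong once $x_y$ exceeds $\langle w_y-\bar w,h_a(0)\rangle$. If $y\notin F$, it is therefore lost from a time independent of $n$ until time $nT$. Affinely independent readout vectors always give $F=S$. This is the generic situation when $V\le d+1$, and it agrees with the absence of recovery that Palit et al. observe.

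### 3.2 On the face, the collapse can reverse

**Theorem 2.** *Let $u_1,\dots,u_m$ be hidden states, each of which recalls an answer in $F$. Fix $y_0\in F$ and $\varepsilon>0$. There is a token $y^*\in F\setminus\{y_0\}$ for which the following holds.*

*For every sufficiently large $M$, there are a finitely supported distribution on $\mathbb R^d$ and a number $T$, both independent of $n$. If the old facts start at $Mu_1,\dots,Mu_m$ and the new states are drawn i.i.d. from this distribution, independently of their answers, then with probability tending to one as $n\to\infty$:*

1. *at time $nT/2$, every old fact outputs $y^*$;*
2. *at time $nT$, every old fact is recalled, as is a fraction at least $1-\varepsilon$ of the new facts.*

The model gives one constant answer to all old queries, and later answers all of them correctly again. Since $y_0$ is arbitrary, every answer in $F$ can be lost and regained. Theorem 1 therefore cannot be extended to any further token.

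In the construction, a small minority of the new facts start with very confident guesses. While these guesses are being unlearned, they exert a steady force that carries the shift back.

### 3.3 Random readouts have a critical width

For a standard normal variable $Z$, define

$$
\psi(\varphi)=\min_{s\in\mathbb R}\Big[\varphi(1+s^2)+(1-\varphi)\,\mathbb E(Z-s)_+^2\Big].
$$

**Corollary 3.** *Let the $w_y$ be independent standard Gaussian vectors, and let $S$ be chosen independently of them. Suppose that $V\to\infty$, $|S|/V\to\varphi\in(0,1)$ and $d/V\to\vartheta\in(0,\infty)$. With probability tending to one:*

- *if $\vartheta>\psi(\varphi)$, then $F=S$, and the lower bound of Theorem 1 applies to every answer outside $S$;*
- *if $\vartheta<\psi(\varphi)$, then $F$ is the whole vocabulary, and Theorem 2 applies to every answer.*

The curve $\psi$ is the weak neighborliness threshold of Vershik and Sporyshev (1992) and Donoho and Tanner (2005). Only its consequence for forgetting is new. For the even split of the vocabulary used by Palit et al., $\psi(1/2)\approx0.696$. With such a readout, the obstruction to recovery thus disappears once $V$ exceeds about $1.44\,d$.

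## 4 How much of the shift can be withdrawn

Theorem 2 chooses the distribution of the initial states. We now draw them from a centered isotropic Gaussian of large scale $\tau$, so that the model starts with confident random guesses on the new facts.

### 4.1 A dense vocabulary gives back exactly half

**Setting.** The readout vectors form a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^d$. Fix a unit vector $v$ and $\rho\in(0,1)$, and put $\chi=\sqrt{1-\rho^2}$. Each new answer is the token nearest to an independent uniform point of the cap $\{u:|u|=1,\ \langle u,v\rangle\ge\rho\}$. The states $h_b(0)\sim\mathcal N(0,\tau^2I/d)$ are independent of each other and of the answers.

An old fact has state $Mw_y$, with $M>0$ and an answer away from the cap: $|\langle w_y,v\rangle|\le\rho/2$. Its *tolerance* is the supremum of the $s$ for which $Mw_y+sv$ still recalls $y$. The tolerance is proportional to $M$.

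**Theorem 4.** *Let $d,n\to\infty$, $\delta\to0$ and $\tau/\log V\to\infty$, and put $s_0=\tau\rho/\chi$. For fixed $\theta>0$, let $t_\theta=n\tau\theta/(1-\alpha)$, and let $\lambda\in(0,1)$ solve $\lambda+\log\lambda=1-4\chi\theta$. Then, in probability,*

$$
\Big|\frac{c(t_\theta)}{s_0}-\frac{1+\lambda}{2}\,v\Big|\to0,\qquad\qquad \frac{L(t_\theta)}{\tau\chi}\to\lambda . \tag{3}
$$

*Moreover, for every $\varepsilon\in(0,1/4)$ there are $\theta_1<\theta_2$ such that, with probability tending to one, every old fact with tolerance in $[(\frac12+\varepsilon)s_0,(1-\varepsilon)s_0]$ is recalled at time $0$, lost at $t_{\theta_1}$, recalled at $t_{\theta_2}$, and lost at all sufficiently late times.*

As $\theta$ grows, $\lambda$ falls from $1$ to $0$. The shift therefore falls from $s_0$ to $s_0/2$, whatever the values of $\rho$ and $\alpha$, and it does so as an affine function of the loss on the new facts. The final decline occurs without any fact-specific drift of the old states: the common shift simply grows again.

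**The softmax supplies the normalization.** With a dense vocabulary and large states, $\Phi(h)\approx|h|$, so the mean predicted readout vector is close to $h/|h|$. Matching its average to $\bar w$ ties the size of the shift to the size of the individual parts. These first shrink, as each wrong guess is traded for the right answer. Their equation is that of a pursuer chasing a target of equal speed, and the factor one half is the classical limiting distance in that problem (see Nahin, 2007).

### 4.2 Five tokens suffice for a lasting recovery

Neither the factor one half nor the final decline is universal. Take $d=3$ and the following readout.

| Role | Readout vectors |
|---|---|
| Two old answers | $w_\pm=(-1,\pm1,0)$ |
| Two new answers, each used by $n/2$ facts | $(0,0,\pm\beta)$ |
| One unused token | $w_0=(1,0,0)$ |

The new answers are the apexes of a triangular bipyramid, so $F$ contains all five tokens. The old facts start at $(0,\pm\tau/5,0)$ and are recalled with margin $\tau/5$. The new states are independent draws from $\mathcal N(0,\tau^2I)$.

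**Theorem 5.** *Let $0<\beta\le10^{-3}$, and let $\tau$ be sufficiently large given $\beta$. With probability tending to one as $n\to\infty$:*

1. *at time $\sqrt n$, both old answers have a gap larger than $\tau/4$, and no old fact is recalled;*
2. *at every time $t\ge n\tau/((1-\alpha)\beta)$, we have $|\langle w_y,c(t)\rangle|\le73\beta\tau$ for every token, and every old fact is recalled.*

At least a fraction $1-292\beta$ of the gap is withdrawn and never comes back. All new facts are also eventually recalled (Lemma A.1). Gradient flow on a convex loss, with no normalization and no replay, thus loses every old fact and ends with perfect recall of both sets.

### 4.3 The examples survive random keys and a trained readout

Palit et al. draw the $e_i$ uniformly from the unit sphere of $\mathbb R^D$, use hidden width $D$, and train both layers. Our examples embed in that model, with the normalization removed.

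**Proposition 6.** *Fix an instance of Section 2 with finitely many facts, and a finite time horizon. Pad its readout vectors and initial states with zeros to dimension $D$, multiply the former by $\Gamma$, and divide the latter by $\Gamma$. Use random keys, and train both layers by gradient flow at the same rate. As $D,\Gamma\to\infty$, the logits of all facts at time $t/\Gamma^2$ converge in probability to those of the instance at time $t$, uniformly over the horizon.*

Each collapse and recovery above therefore also occurs in the two-layer linear model, from a suitably scaled checkpoint. The statements about arbitrarily late times are proved only for the model of Section 2.

## 5 Discussion

The closest work is that of Palit et al. (2026), from whom we take the model, the split into a common shift and individual parts, and the role of confidently wrong initial predictions. Their equation for the unnormalized shift makes its growth proportional to a shared margin. That equation holds here as well, but the margin can become negative. Non-monotone forgetting was known in other settings, including recovery after unrelated training (Harvey and Stone, 1996) and overshoot in teacher–student regression (Asanuma et al., 2021). Recent studies separate fast suppression from slow drift (Luo et al., 2026), locate forgetting in the output embeddings of absent tokens (Han et al., 2026), and relate the loss of answer mass to momentum (Ruscio et al., 2026). We know of no earlier criterion for when a common shift can be withdrawn without normalization.

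The geometry has classical roots. Faces decide whether a maximum likelihood estimate exists in an exponential family (Barndorff-Nielsen, 1978). Gradient descent for logistic regression splits into a bounded part and a part that grows like $\log t$ (Soudry et al., 2018; Ji and Telgarsky, 2019). These last results describe a fixed dataset as $t\to\infty$. Our data are always separable, and the face instead governs the transient, uniformly in $n$, while the individual parts move. The vertices of the readout polytope are known to decide which tokens can be predicted (Demeter et al., 2020; Grivas et al., 2022). In our model, its higher-dimensional faces decide which answers can come back.

**Limitations.** We specify the initial checkpoints and do not derive them from pretraining. Theorem 1 covers times $O(n)$ and a fixed readout, and Proposition 6 covers only a readout that barely moves. Below the critical width, we prove that recovery is possible, but not that it is typical. Theorem 4 needs a vocabulary more than exponentially large in $d$. We have run no experiments, and our results do not say how much of the recovery in a language model comes from this mechanism.

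# Appendix

| Result | Main tool | Proof |
|---|---|---|
| Theorem 1 | A perceptron-type potential | Appendix B |
| Theorem 2 | Tracking a straight path | Appendix C |
| Corollary 3 | Intersections of random cones | Appendix D |
| Theorem 4 | Tracking a pursuit curve | Appendix E |
| Theorem 5 | Comparison with a symmetric solution | Appendix F |
| Proposition 6 | Continuous dependence | Appendix G |

## A Notation and basic estimates

### A.1 Faces and vertices

Let $E=\operatorname{span}\{w_y-\bar w:y\in F\}$, and let $\Pi$ be the orthogonal projection onto $E$. A face contains $\bar w$ if and only if it contains all of $S$. So $\bar w$ lies in the relative interior of the face spanned by $F$, and the following standard facts apply.

- **(F1)** $\bar w$ is a convex combination of the $w_y$, $y\in F$, with all weights positive.
- **(F2)** There is $\nu\perp E$ with $\langle\bar w-w_y,\nu\rangle\ge1$ for all $y\notin F$. We take $\nu=0$ if there is no such token.
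- **(F3)** Since each $w_y$ is a vertex, there are $\gamma\in(0,2\omega]$ and unit vectors $\nu_y$ with $\langle w_y-w_{y'},\nu_y\rangle\ge\gamma$ for all $y'\ne y$.

### A.2 Dissipation

Each $\ell_b$ is convex, nonnegative and $2\omega$-Lipschitz, and $\ell_b(0)=\log V$. With $N=\alpha n/(1-\alpha)$, averaging Equation 1 gives

$$
c(t)=\frac{N}{N+1}\big(\bar h(t)-\bar h(0)\big). \tag{4}
$$

**Lemma A.1.** *For every $t>0$,*

$$
\alpha|\bar g|^2+\frac{1-\alpha}{n}\operatorname{avg}|g_b|^2\le\frac{L(0)}{t}. \tag{5}
$$

*The fraction of new facts not recalled at time $t$ is at most $4nL(0)/((1-\alpha)\gamma^2t)$. The probability $p_{b,y_b}$ of each correct new answer tends to one as $t\to\infty$.*

*Proof.* The left side of Equation 5 equals $-\dot L$. Its derivative is $-2\operatorname{avg}\langle\dot h_b,\nabla^2\Phi(h_b)\dot h_b\rangle\le0$, and its integral is at most $L(0)$. This proves Equation 5. By (F3), $|g_b|\ge-\langle g_b,\nu_{y_b}\rangle\ge\gamma(1-p_{b,y_b})$. A fact that is not recalled has $p_{b,y_b}\le1/2$. Both remaining claims follow. ∎

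### A.3 Tracking a reference trajectory

Rescale by

$$
\theta=\frac{(1-\alpha)t}{n\tau},\qquad (C,R_b,H_b)=\frac{(c,r_b,h_b)}{\tau},\qquad \ell^\tau_b(H)=\frac{\ell_b(\tau H)}{\tau}.
$$

Here and in Appendices C and E, $C$ denotes this rescaled shift. With primes for derivatives in $\theta$, we have $R_b'=-g_b=-\nabla\ell_b^\tau(H_b)$. Equation 5 and the usual bounds on $\Phi$ give

$$
|\bar g|^2\le\frac{L(0)}{\tau N\theta},\qquad\qquad 0\le\ell^\tau_b(H)-\max_y\langle w_y-w_{y_b},H\rangle\le\frac{\log V}{\tau}. \tag{6}
$$

The next lemma adapts the standard stability estimate for convex gradient flows (Brézis, 1973). Its second inequality is what controls the fast variable $C$.

**Lemma A.2.** *Let $\tilde\ell_b$ be convex, positively homogeneous and $2\omega$-Lipschitz. Let $\tilde C$ and $\tilde R_b$ be continuously differentiable paths such that $\tilde g_b:=-\tilde R_b'$ is a subgradient of $\tilde\ell_b$ at $\tilde H_b:=\tilde C+\tilde R_b$. Define*

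$$
\Delta^2=\operatorname{avg}|R_b-\tilde R_b|^2,\qquad B=\operatorname{avg}\big[\tilde\ell_b(C+\tilde R_b)-\langle\tilde g_b,C+\tilde R_b\rangle\big],
$$

$$
\mathcal E=|C-\tilde C|\big(|\bar g|+|\operatorname{avg}\tilde g_b|\big)+\operatorname{avg}|\ell_b^\tau-\tilde\ell_b|(H_b)+\operatorname{avg}|\ell_b^\tau-\tilde\ell_b|(\tilde H_b).
$$

*Then each term of the average $B$ is nonnegative, and*

$$
\Delta(\theta)^2\le\Delta(0)^2+2\int_0^\theta\mathcal E,\qquad\qquad B(\theta)\le\mathcal E(\theta)+8\omega\Delta(\theta).
$$

*Proof.* By homogeneity, $\tilde\ell_b(H)\ge\langle\tilde g_b,H\rangle$ for every $H$, with equality at $\tilde H_b$. So the terms of $B$ are nonnegative, as is $B_1=\operatorname{avg}[\tilde\ell_b(H_b)-\langle\tilde g_b,H_b\rangle]$. Next,

$$
\tfrac12(\Delta^2)'=-\operatorname{avg}\langle H_b-\tilde H_b,\,g_b-\tilde g_b\rangle+\langle C-\tilde C,\,\bar g-\operatorname{avg}\tilde g_b\rangle .
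$$

Convexity gives $\langle H_b-\tilde H_b,g_b\rangle\ge\ell^\tau_b(H_b)-\ell^\tau_b(\tilde H_b)$. Replacing $\ell_b^\tau$ by $\tilde\ell_b$ yields

$$
\tfrac12(\Delta^2)'+B_1\le\mathcal E .
$$

Integration proves the first bound. The second follows from $|\tfrac12(\Delta^2)'|\le4\omega\Delta$ and $|B-B_1|\le4\omega\Delta$. ∎

## B Proof of Theorem 1

All constants in this section depend only on the quantities listed in the theorem.

**The individual parts change the mean probabilities by bounded factors.** For $t\le nT$, we have $|r_b|\le|h_b(0)|+2\omega T$. Hence

$$
\operatorname{avg}e^{2\omega|r_b|}\le\Theta:=\Lambda e^{4\omega^2T},\qquad 2\omega\operatorname{avg}|r_b|\le\log\Theta .
$$

At the state $c$, token $y$ has probability $e^{-x_y}/Z$, where $Z=\sum_ye^{-x_y}$. Log-probabilities are $2\omega$-Lipschitz in the state. Using Jensen's inequality for the lower bound, we obtain

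$$
\Theta^{-1}\frac{e^{-x_y}}{Z}\le\bar p_y\le\Theta\,\frac{e^{-x_y}}{Z}. \tag{7}
$$

**The gaps on the face are bounded.** Since $\sum_jq_jx_j=0$, we have $Z\ge1$. Since the loss decreases,

$$
\log Z=\operatorname{avg}\ell_b(c)\le L(0)+\log\Theta\le\log V+2\log\Theta .
$$

Thus every gap is at least $-\log(V\Theta^2)$. By (F1), a combination of the gaps on $F$ with fixed positive weights vanishes, so these gaps are also bounded above. This proves the first claim. The vectors $\bar w-w_y$, $y\in F$, span $E$, so $\Pi c$ is bounded too.

**Dynamics orthogonal to the face.** Suppose some token lies outside $F$. Put $z=c-\Pi c$, and for $y\notin F$ put

$$
a_y=(I-\Pi)(\bar w-w_y),\qquad \xi_y=\langle a_y,z\rangle=x_y+O(1).
$$

By Equations 2 and 7, there is a constant $K\ge1$ such that

$$
\dot z=\sum_{y\notin F}\kappa_y(t)\,e^{-\xi_y}a_y,\qquad K^{-1}\le\kappa_y(t)\le K. \tag{8}
$$

Let $m=\min_{y\notin F}\xi_y$, so that $m(0)=0$. Almost everywhere, $|\dot m|\le2\omega|\dot z|\le4\omega^2VKe^{-m}$. Therefore $e^{m}\le1+4\omega^2VKt$, which is the upper bound.

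**The lower bound.** We use a potential as in the perceptron argument (Novikoff, 1962), restarted at each level. For an integer $k\ge0$, let $t_k$ be the first time at which $m=k$, or $\infty$ if there is none. Suppose $t_k\le nT$, and set

$$
R=1+eK(1+VK),\qquad z^*=z(t_k)+R\nu .
$$

By (F2), $\langle a_y,z^*\rangle\ge k+R$ for all $y\notin F$. Hence

$$
\tfrac12\tfrac{d}{dt}|z-z^*|^2\le\sum_{y\notin F}\kappa_ye^{-\xi_y}(\xi_y-k-R).
$$

Every term is at most $Ke^{-k}$, because $se^{-s}\le1$. On the interval $I_k=[t_k,\min(t_{k+1},nT)]$ we have $m\le k+1$, so the term attaining the minimum is at most

$$
-(R-1)e^{-k-1}/K=-(1+VK)e^{-k}.
$$

The sum is therefore at most $-e^{-k}$ on $I_k$.

This has two consequences. First, $|z-z^*|\le R|\nu|$ on $I_k$, so $m\ge k-2\omega R|\nu|$ there. Second, $I_k$ has length at most $R^2|\nu|^2e^k/2$. Summing these lengths, every $t\in I_k$ satisfies $t\le R^2|\nu|^2e^k$. The intervals cover $[0,nT]$, so $m(t)\ge\log(1+t)-O(1)$. ∎

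Substituting this bound into Equation 8 also gives

$$
|c(t)|=O(\log(2+t))\qquad\text{for }t\le nT, \tag{9}
$$

which remains true when $F$ is the whole vocabulary, since then $z=0$.

## C Proof of Theorem 2

**Choosing a velocity for the shift.** For $j\in S$, let $P_j:E\to E$ be the projection onto the cone generated by $\{w_y-w_j:y\in F\}$. Put $m_j(z)=\max_{y\in F}\langle w_y-w_j,z\rangle\ge0$. By Moreau's decomposition, a point $g$ of this cone equals $P_ju$ if and only if

$$
m_j(u-g)=0\quad\text{and}\quad\langle g,u-g\rangle=0. \tag{10}
$$

The function $\Psi(u)=\frac12\sum_jq_j|P_ju|^2$ is an average of half squared distances to the polar cones. It is therefore convex and differentiable. Its gradient $G(u)=\sum_jq_jP_ju$ is $1$-Lipschitz and positively homogeneous, and $\langle G(u),u\rangle=2\Psi(u)$.

If $\Psi(u)=0$, then $\langle w_y-\bar w,u\rangle\le0$ for all $y\in F$, and (F1) forces $u=0$. So $2\Psi(u)\ge\kappa_0|u|^2$ for some $\kappa_0>0$. The convex conjugate $\Psi^*$ is then finite on $E$, and hence differentiable almost everywhere. For almost every $f\in E$, the equation $G(v)=f$ thus has exactly one solution. Since $G$ maps null sets to null sets, for almost every $f$ this solution also gives distinct values $\langle w_y,v\rangle$ to all $y\in F$.

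As $|S|\ge2$, the point $\bar w$ is not a vertex, so $w_{y_0}\ne\bar w$. Choose $f\ne0$ with both properties above, such that $f/|f|$ is at distance less than $\kappa_0$ from the unit vector along $w_{y_0}-\bar w$. From $\langle f,v\rangle\ge\kappa_0|v|^2\ge\kappa_0|f||v|$ we get $\langle w_{y_0}-\bar w,v\rangle>0$. Let $y^*$ be the unique minimizer of $\langle w_y,v\rangle$ over $F$. Then $y^*\ne y_0$.

**The initial states.** Put $K=2\omega(1+2\omega)/\gamma\ge1+2\omega$. Fix $\eta\in(0,1/2]$ with $8\omega(1+K)\eta/\gamma^2<\varepsilon/2$. Multiply $v$ and $f$ by a small positive number, so that

$$
|v|\le\eta,\qquad 2P_jv\in\operatorname{conv}\{w_y-w_j:y\in F\}\ \text{ for all }j\in S,\qquad \bar w-\frac{1-\eta}{\eta}f=\sum_{y\in F}\pi_yw_y
$$

for some probability vector $\pi$. The last condition can be met because $\bar w$ is in the relative interior of the face.

A new fact is *ordinary* with probability $1-\eta$, and then starts at $\tau v$. It has *type* $y\in F$ with probability $\eta\pi_y$, and then starts at $\tau(v+K\nu_y)$. We take $T=\tau/(1-\alpha)$, so that time $nT$ is $\theta=1$.

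**The reference trajectory.** Use Lemma A.2 on $[0,1]$ with

$$
\tilde\ell_b(H)=\max_y\langle w_y-w_{y_b},H\rangle,\qquad \tilde C=(\theta-1)v+K\nu,\qquad \tilde R_b=R_b(0)-\theta\tilde g_b .
$$

For a fact with answer $j$, the constant vector $\tilde g_b$ is chosen as follows.

- If the fact is ordinary, $\tilde g_b=P_jv$. Then $\tilde H_b=\theta(v-P_jv)+K\nu$. By Equation 10, (F2) and $|v-P_jv|\le1$, we have $\tilde\ell_b(\tilde H_b)=0=\langle\tilde g_b,\tilde H_b\rangle$. Since $\tilde g_b\in\operatorname{conv}\{w_y-w_j\}$, it is a subgradient.
- If the fact has type $y$, $\tilde g_b=w_y-w_j$. Then $\tilde H_b=K\nu_y+K\nu+\theta(v-w_y+w_j)$. By (F2), (F3) and the choice of $K$, token $y$ has a maximal logit at this state. So $\tilde g_b$ is again a subgradient.

The expectation of $\operatorname{avg}\tilde g_b$ is $(1-\eta)f+\eta(\sum_y\pi_yw_y-\bar w)=0$. Hence $|\operatorname{avg}\tilde g_b|$ is of order $n^{-1/2}$ in probability.

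Fix $\tau$ and let $n\to\infty$. The initial states are bounded, so Equation 9 gives $|C-\tilde C|=O(\log n)$. By Equation 6,

$$
\mathcal E(\theta)\le\frac{2\log V}{\tau}+o(1)\,\theta^{-1/2}
$$

uniformly on $(0,1]$, in probability. Also $\Delta(0)=0$. For $\theta\in\{\frac12,1\}$, Lemma A.2 yields

$$
B(\theta)\le\frac{2\log V}{\tau}+16\omega\sqrt{\frac{\log V}{\tau}}+o(1). \tag{11}
$$

**The shift follows the reference.** For $u\in E$, define the convex function

$$
Q(u)=\sum_jq_j\big[m_j(u-P_jv)-\langle P_jv,u-P_jv\rangle\big].
$$

Since $m_j(z)\ge\max(0,2\langle P_jv,z\rangle)$, each bracket is nonnegative, and it vanishes only if both of its terms do. By Equation 10, $Q(u)=0$ is then equivalent to $P_ju=P_jv$ for all $j$. This implies $G(u)=f$, and so $u=v$. A finite convex function on $E$ with a unique minimizer has sublevel sets that shrink to that minimizer.

With probability tending to one, the ordinary facts with answer $j$ make up a fraction at least $q_j/4$ of all new facts. Keep only their terms in $B$, and only the tokens of $F$ in $\tilde\ell_b$. This gives

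$$
B(\theta)\ge\frac{\theta}{4}\,Q\Big(\frac{\Pi C(\theta)+v}{\theta}\Big).
$$

By Equation 11, for every $\zeta>0$ and every sufficiently large $\tau$, with probability tending to one,

$$
|\Pi C(\tfrac12)+v/2|\le\zeta,\qquad|\Pi C(1)|\le\zeta. \tag{12}
$$

**Recall.** Choose $\kappa>0$ so small that $y^*$ is the unique best token of $F$ at each state $\kappa u_a-v/2$. Set $\tau=M/\kappa$, so that the rescaled old states are $\kappa u_a+C$. Logit differences within $F$ depend on $C$ only through $\Pi C$. For small $\zeta$, Equation 12 therefore makes $y^*$ the best token of $F$ at $\theta=\frac12$, and the correct answer the best at $\theta=1$. By Theorem 1, the tokens outside $F$ lose at both times once $n$ is large.

Finally, $L(0)/\tau\le\log V/\tau+2\omega(1+K)\eta+o(1)$ in probability. By Lemma A.1, the fraction of new facts not recalled at time $nT$ is at most $4L(0)/(\gamma^2\tau)$. This is less than $\varepsilon$ for large $\tau$ and $n$. ∎

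## D Proof of Corollary 3

We derive the known threshold in the form we need. The statistical dimension of a closed convex cone $\mathcal C$ is $\operatorname{sd}(\mathcal C)=\mathbb E\operatorname{dist}(Z,\mathcal C^\circ)^2$, where $Z$ is a standard Gaussian vector and $\mathcal C^\circ$ is the polar cone. It does not depend on the ambient space, and it equals the dimension for a subspace.

We use Theorem I of Amelunxen et al. (2014). *Let $\mathcal C,\mathcal K$ be convex cones in $\mathbb R^k$, let $U$ be a uniformly random orthogonal matrix, let $\eta\in(0,1)$, and put $a=\sqrt{8\log(4/\eta)}$. The probability that $\mathcal C\cap U\mathcal K\ne\{0\}$ is at most $\eta$ if $\operatorname{sd}(\mathcal C)+\operatorname{sd}(\mathcal K)\le k-a\sqrt k$. It is at least $1-\eta$ if this sum is at least $k+a\sqrt k$.*

With probability tending to one, all $|w_y|^2$ exceed $d/2$ and all other inner products are $O(\sqrt{d\log V})$. Every token is then a vertex. Inside the hyperplane $\{x\in\mathbb R^V:\sum_yx_y=0\}$, let

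$$
\mathcal C=\{x:x_y\ge0\text{ for }y\notin S\},\qquad \mathcal K=\Big\{x:\sum_yx_yw_y=0\Big\}.
$$

The subspace $\mathcal K$ is uniformly distributed, with dimension $\max(V-1-d,0)$. The polar of $\mathcal C$ in $\mathbb R^V$ consists of the constant vectors plus the nonpositive vectors supported off $S$. Hence

$$
\frac{\operatorname{sd}(\mathcal C)}{V}=\mathbb E\min_{s\in\mathbb R}\frac1V\Big[\sum_{y\in S}(Z_y-s)^2+\sum_{y\notin S}(Z_y-s)_+^2\Big]\longrightarrow\psi(\varphi).
$$

Indeed, the minimum converges in probability by the law of large numbers and convexity in $s$, and it is bounded by the uniformly integrable variable $|Z|^2/V$. So, with probability tending to one, $\mathcal C\cap\mathcal K$ is trivial when $\vartheta>\psi(\varphi)$ and nontrivial when $\vartheta<\psi(\varphi)$.

If $F\ne S$, subtracting $q$ from the weights in (F1) gives a nonzero point of $\mathcal C\cap\mathcal K$. This proves the first case.

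For the second case, the $w_y$ are almost surely in general position. Every proper face is then a simplex with at most $d$ vertices, so $F$ is either $S$ or the whole vocabulary. If $|S|>d$, it is the whole vocabulary. Otherwise the readout vectors of $S$ are affinely independent, so a nonzero $x\in\mathcal C\cap\mathcal K$ has $x_y>0$ for some $y\notin S$. For small $s>0$, the vector $q+sx$ is a probability vector with barycenter $\bar w$ and positive weight on $y$. By (F2), $y\in F$, and so $F\ne S$. ∎

## E Proof of Theorem 4

Here $\omega=1$. All $o(1)$ and $O(1)$ bounds hold in probability, uniformly on bounded intervals of $\theta$.

**Idealized data.** Let $u_b$ be the point of the cap that defines $y_b$, and let $f_b$ be the direction of its component orthogonal to $v$. Put $\tilde w_b=\rho v+\chi f_b$. Let $\xi_b$ be the direction of the component of $h_b(0)$ orthogonal to $v$ and $f_b$.

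The variable $\langle u_b,v\rangle$ has density proportional to $(1-s^2)^{(d-3)/2}$ on $[\rho,1]$, so it concentrates at $\rho$. By maximality, every unit vector is within $\delta$ of a token. Together with the concentration of Gaussian norms, this gives

$$
\operatorname{avg}|w_{y_b}-\tilde w_b|^2=o(1),\qquad \operatorname{avg}|R_b(0)-\xi_b|^2=o(1). \tag{13}
$$

The $f_b$ are independent and uniform on the unit sphere of $v^\perp$. Therefore

$$
\mathbb E|\bar f|^2=\frac1n,\qquad \mathbb E\big\|\operatorname{avg}f_bf_b^\top\big\|_{\mathrm{Frob}}^2\le\frac1n+\frac1{d-1}, \tag{14}
$$

and the same holds for the $\xi_b$.

Take $\tilde\ell_b(H)=|H|-\langle\tilde w_b,H\rangle$. Since $(1-\delta^2/2)|H|\le\max_y\langle w_y,H\rangle\le|H|$, Equation 6 gives

$$
|\ell_b^\tau(H)-\tilde\ell_b(H)|\le\frac{\log V}{\tau}+\Big(\frac{\delta^2}{2}+|w_{y_b}-\tilde w_b|\Big)|H|. \tag{15}
$$

**The reference trajectory.** Let $\lambda=\lambda(\theta)$ be as in the theorem, with $\lambda(0)=1$, and put $r=(1+\lambda)/2$. Then $\lambda'=-2\chi\lambda/r$. Define

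$$
\tilde R_b=\frac{1-\lambda}{2}f_b+\sqrt\lambda\,\xi_b,\qquad \tilde C=\frac{\rho r}{\chi}\,v .
$$

We have $|\tilde R_b|=r$ and $|\tilde H_b|=r/\chi$. The direction of $\tilde H_b$ is thus $\hat H_b=\rho v+\chi\tilde R_b/r$, and

$$
\nabla\tilde\ell_b(\tilde H_b)=\hat H_b-\tilde w_b=\frac{\chi}{r}\big(-\lambda f_b+\sqrt\lambda\,\xi_b\big)=-\tilde R_b' .
$$

So Lemma A.2 applies. Equations 13 and 14 give $\Delta(0)=o(1)$ and $\operatorname{avg}\tilde g_b=o(1)$. Moreover,

$$
\tilde\ell_b(\tilde H_b)=\frac{r}{\chi}-\frac{\rho^2r}{\chi}-\chi\,\frac{1-\lambda}{2}=\chi\lambda. \tag{16}
$$

**The shift follows the reference.** We have $|R_b|\le|R_b(0)|+2\theta$ and $L(0)/\tau=O(1)$. Since the loss decreases,

$$
(1-\delta^2/2-|\bar w|)\,|C|\le\operatorname{avg}\ell_b^\tau(C)\le L(0)/\tau+2\operatorname{avg}|R_b| .
$$

As $|\bar w|\to\rho<1$, we get $|C|=O(1)$ and $\operatorname{avg}|H_b|^2=O(1)$. Equations 6, 13 and 15, with the Cauchy–Schwarz inequality, now give $\mathcal E(\theta)\le o(1)(1+\theta^{-1/2})$. By Lemma A.2, $\Delta(\theta)$ and $B(\theta)$ tend to zero for each $\theta>0$.

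Write $A=C-\tilde C$ and $z_b=C+\tilde R_b=\tilde H_b+A$. The term of fact $b$ in $B$ is

$$
|z_b|-\langle\hat H_b,z_b\rangle\ \ge\ \frac{|z_b|^2-\langle\hat H_b,z_b\rangle^2}{2(|C|+1)}\ =\ \frac{|A|^2-\langle\hat H_b,A\rangle^2}{2(|C|+1)},
$$

where we used $|z_b|\le|C|+1$. By Equation 14, $\operatorname{avg}\langle\hat H_b,A\rangle^2\le(\rho^2+o(1))|A|^2$, uniformly in $A$. Hence $A\to0$, which is the first limit in Equation 3. The second follows from Equations 15 and 16, because $\operatorname{avg}|H_b-\tilde H_b|\le|A|+\Delta$.

**Collapse and recovery.** Consider an old fact with state $Mw_y$ and tolerance $s^*$. The shifts under which it is recalled form an open convex set $O$. This set contains the open ball of radius $M\delta/2$, since

$$
\langle w_y-w_{y'},Mw_y+c\rangle\ge|w_y-w_{y'}|\big(M|w_y-w_{y'}|/2-|c|\big).
$$

Conversely, a state that recalls $y$ has its direction within $\delta$ of $w_y$. If $s\ge0$ and $sv\in O$, the component of $Mw_y+sv$ orthogonal to $w_y$ therefore gives $\frac{\sqrt3}{2}s\le\delta(M+s)$. For $\delta\le1/3$, it follows that $s^*\le2M\delta$.

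So $O$ contains the open ball of radius $s^*/4$, and its gauge $\mathcal G(c)=\inf\{s>0:c\in sO\}$ is $(4/s^*)$-Lipschitz. The fact is recalled exactly when $\mathcal G(c)<1$, and $\mathcal G(sv)=s/s^*$ for $s\ge0$. By Equation 3, uniformly over the old facts in the theorem,

$$
\mathcal G(c(t_\theta))=\frac{s_0}{s^*}\cdot\frac{1+\lambda(\theta)}{2}+o(1).
$$

It suffices to take $\lambda(\theta_1)=1-\varepsilon$ and $\lambda(\theta_2)=\varepsilon$.

**The final decline.** Fix an instance with $\delta<\rho/6$, and let $t\to\infty$. By Lemma A.1, every new fact is eventually recalled, and $|h_b|\to\infty$. The direction of $h_b$ is then within $2\delta$ of $u_b$, so

$$
\langle v,\bar h\rangle\ge(\rho-2\delta)\operatorname{avg}|h_b|\ge(\rho-2\delta)|\bar h|,\qquad \langle v,\bar h\rangle\to\infty .
$$

By Equation 4, the direction of each old state has inner product at least $\rho-2\delta-o(1)$ with $v$. Recall requires this inner product to be at most $\rho/2+\delta$, which eventually fails. ∎

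## F Proof of Theorem 5

Here $\bar w=0$ and $2w_0+w_++w_-=0$.

### F.1 The collapse

At time $\sqrt n$, each $r_b$ is within $2\omega/\sqrt n$ of $h_b(0)$, and $\bar g\to0$ in probability by Equation 5. Since $\nabla\Phi$ is Lipschitz, the gradient of $J_n(c)=\operatorname{avg}\Phi(c+h_b(0))$ at $c(\sqrt n)$ tends to zero.

By the law of large numbers, the uniformly Lipschitz convex functions $J_n$ converge locally uniformly to $J(c)=\mathbb E\,\Phi(c+\tau Z)$, where $Z\sim\mathcal N(0,I_3)$. The origin is interior to the readout polytope, so $J$ is strictly convex and coercive. Outside any fixed ball around its minimizer, convexity then keeps $|\nabla J_n|$ bounded away from zero, with probability tending to one. Hence $c(\sqrt n)$ converges in probability to this minimizer. By reflection symmetry, the minimizer has the form $(s_\tau,0,0)$.

We show that $s_\tau>\tau/4$. As $\tau\to\infty$, the derivative $\partial_1J(\tau/4,0,0)$ tends to

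$$
\mathbb P(w_0\text{ wins})-\mathbb P(\text{an old answer wins}), \tag{17}
$$

evaluated at the state $(X,Z_2,Z_3)$ with $X=\frac14+Z_1$. The best logits of the unused, old and new tokens are $X$, $|Z_2|-X$ and $\beta|Z_3|$. The first exceeds the second with probability

$$
\mathbb P(X>|Z_2|/2)\le\frac{\arctan2}{\pi}+\frac{1}{4\sqrt{2\pi}}<0.46 .
$$

The larger of the first two is at least $|Z_2|/2$. So a new answer wins with probability at most $\frac2\pi\arctan(2\beta)<0.01$. The quantity in Equation 17 is therefore at most $0.46-0.53<0$, and $s_\tau>\tau/4$ for large $\tau$.

The gaps of both old answers tend to $s_\tau$. This exceeds their initial advantage $\tau/5$ over the average new answer, which proves the first claim.

### F.2 The recovery

Use the time $s=(1-\alpha)t/n$, and suppose that $\kappa:=\beta\tau\ge10$. Then $X=(c,r_1,\dots,r_n)$ follows the gradient flow of $L$ for the norm

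$$
\|X\|^2=|c|^2/N+\operatorname{avg}|r_b|^2 .
$$

By convexity, the distance between two solutions does not increase. Also, for any fixed $Y$, we have $\frac12\frac{d}{ds}\|X-Y\|^2\le L(Y)-L(X)$. Integrating over $[s/2,s]$, and using that the loss decreases, gives

$$
L(X(s))\le L(Y)+\|X(s/2)-Y\|^2/s. \tag{18}
$$

**A symmetric solution.** Let $\sigma_b=\pm1$ be the sign of the answer of fact $b$. Define $\tilde X$ by

$$
\tilde c=(\tfrac12\log2,0,0),\qquad \tilde r_b=(0,0,\sigma_bA(s)/\beta),\qquad A(0)=0 .
$$

The tokens $w_0,w_+,w_-$ have softmax weights $\sqrt2,\ 1/\sqrt2,\ 1/\sqrt2$, so the first two coordinates of each gradient vanish. The third coordinates cancel in the average. Thus $\tilde X$ solves the same flow when

$$
\frac{d}{ds}e^{A}=\beta^2\,\frac{2\sqrt2+2e^{-A}}{1+2\sqrt2\,e^{-A}+e^{-2A}} .
$$

For $A\ge0$, the fraction lies between $1$ and $3$. With $u=\beta^2s$, we obtain

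$$
1+u\le e^{A}\le1+3u,\qquad L(\tilde X(s))\le4e^{-A}\le4/u .
$$

**Comparison.** With probability tending to one, $\|X(0)-\tilde X(0)\|\le2\tau$ and $\omega|\bar h(0)|\le\kappa$. We work on this event, on which $\|X(s)-\tilde X(s)\|\le2\tau$ for all $s$.

Since $A(s)-A(s/2)\le\log6\le\kappa$, we have $\|X(s/2)-\tilde X(s)\|\le3\tau$. Equation 18 with $Y=\tilde X(s)$ gives

$$
L\le(4+9\kappa^2)/u\le10\kappa^2/u .
$$

The times in the theorem are those with $u\ge\kappa$. At such times, also $L\le10\kappa$.

**The loss bounds the shift.** Let $m(h)$ be the largest logit among $w_0,w_+,w_-$. This function is convex and nonnegative. Let $\bar h_\sigma$ be the mean state of the facts with sign $\sigma$. By Jensen's inequality, the loss of answer $\sigma$ at $\bar h_\sigma$ is at most $2L$. This loss is at least $\log(1+e^{m(\bar h_\sigma)-\sigma\beta\bar h_{\sigma,3}})$. Therefore

$$
m(\bar h_\sigma)-\sigma\beta\bar h_{\sigma,3}\le\log(e^{2L}-1)\le2L+\log(2L)\le20\kappa+\log(20\kappa^2/u).
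$$

Within each sign, the mean of $|r_b-\tilde r_b|$ is at most $2\sqrt2\,\tau$. Hence

$$
\sigma\beta\bar h_{\sigma,3}\le\sigma\beta c_3+A+3\kappa\le\sigma\beta c_3+\log(4u)+3\kappa .
$$

When these two bounds are added, the dependence on time cancels:

$$
m(\bar h_\sigma)-\sigma\beta c_3\le23\kappa+\log(80\kappa^2)\le24\kappa\qquad\text{for }\sigma=\pm1 .
$$

Since $m\ge0$, we get $|\beta c_3|\le24\kappa$, which bounds the logit shifts of the new answers. Averaging over $\sigma$ gives $m(\bar h)\le24\kappa$. By the relation $2w_0+w_++w_-=0$, the logits of these three tokens at $\bar h$ then lie in $[-72\kappa,24\kappa]$. Equation 4 now gives $|\langle w_y,c\rangle|\le73\kappa$ for every token.

Each old fact keeps a margin of at least $\tau/5-146\beta\tau>0$. ∎

## G Proof of Proposition 6

For large $D$, the random keys are almost surely linearly independent, so the stated initial states can be realized. The padded coordinates receive no gradient and stay zero.

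Let $\hat h_i$ be the hidden states multiplied by $\Gamma$, and let $\hat W$ be the readout matrix divided by $\Gamma$, both taken at time $t/\Gamma^2$. The logits are $\hat W\hat h_i$. With $p_b$ the predicted distribution and $\mathbf 1_y$ the one-hot vector of token $y$, gradient flow on both layers reads

$$
\frac{d\hat h_i}{dt}=-\operatorname{avg}\,\langle k_b,k_i\rangle\,\hat W^\top(p_b-\mathbf 1_{y_b}),\qquad \frac{d\hat W}{dt}=-\Gamma^{-4}\operatorname{avg}\,(p_b-\mathbf 1_{y_b})\hat h_b^\top .
$$

This system has a fixed finite dimension and a fixed initial condition. Its right side is smooth in the state, in the Gram matrix of the keys and in $\Gamma^{-4}$. As $D\to\infty$, the Gram matrix converges in probability to the matrix with diagonal entries $1$ and off-diagonal entries $\alpha$. With this matrix and $\Gamma^{-4}=0$, the system is Equation 1, whose solution exists for all time. Continuous dependence on parameters gives uniform convergence over the horizon. ∎
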